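# Strong Converse Exponent of Quantum State Exchange: Classical-Quantum Sources under LOCC and All Sources under Separable Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the entanglement cost of exchanging the two shares of a finite-dimensional i.i.d. source whose purification is inaccessible. When one share is classical, we determine the strong converse exponent under LOCC. It is given by the $\alpha$-$z$ Rényi divergences with $z=\alpha/2$ and all $\alpha>1$, including the orders $\alpha>2$ for which data processing fails. In particular, the cost of these sources is $H(A|B)+H(B|A)$, as conjectured by Oppenheim and Winter. For arbitrary sources, we give single-letter variational formulas for the cost and the exponent under separable and PPT operations. These are lower bounds under LOCC. They determine the LOCC cost of random states with equal local dimensions up to an additive constant, and they show that the lower bounds of Oppenheim and Winter can be arbitrarily loose.

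## I. Introduction

In quantum state exchange, Alice and Bob hold the parts $A$ and $B$ of a pure state $\psi_{ABR}$ and want to trade them without access to $R$. Local operations and classical communication (LOCC) are free, and entanglement is charged. Oppenheim and Winter [1] proposed this task as the two-way counterpart of state merging [2]. They called its optimal rate $\Upsilon$ the *uncommon information*, and they proved
$$
\Delta(\psi):=\sup_{R\to R_1R_2}\big[H(BR_1)-H(AR_1)\big]\ \le\ \Upsilon\ \le\ H(AB), \tag{1}
$$
where the supremum runs over isometries. They also gave a lower bound in terms of one-way distillable entanglement. For sources that are classical on one side, they found a protocol of rate $H(A|B)+H(B|A)$ and conjectured that it is optimal. Later work treated side information [3] and the one-shot setting [4], and refined (1) using common subspaces and reversible decompositions of the source [5]. To our knowledge, the conjecture has remained open, and neither a general formula for the rate nor an exact exponent has been found.

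Much more is known about merging. Berta, Cheng, Rubboli, and Tomamichel [6] showed that, at net entanglement cost $r$, its optimal squared fidelity decays with exponent
$$
\max_{\alpha\in[1,2]}\frac{2(\alpha-1)}{\alpha}\Big[H^{\uparrow}_{\alpha,\alpha/2}(A|B)-r\Big]. \tag{2}
$$
We ask what becomes of the path $z=\alpha/2$ when information has to travel in both directions. On this path the divergence is the logarithm of a norm of $\psi_{AB}$, weighted on one side only. This suggests viewing $\psi_{AB}$ as a linear functional on Kraus operators, which makes sense for any rearrangement of the systems.

For sources that are classical on $A$, we prove that the LOCC exponent of state exchange is
$$
\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\Big[-2\min_{\sigma_A,\omega_B}D_{\alpha,\alpha/2}\big(\psi_{AB}\,\big\|\sqrt{\sigma_A\otimes\omega_B}\big)-r\Big], \tag{3}
$$
with $\sigma_A$ classical (Theorem 3.1). It is positive exactly when $r<H(A|B)+H(B|A)$, which proves the conjecture with an exponential strong converse. The path $z=\alpha/2$ leaves the data-processing region at $\alpha=2$ [7, 8]. Merging stops at that point, whereas exchange uses the whole ray.

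For arbitrary sources, we determine the exponent and the optimal rate under separable (SEP) and completely PPT-preserving (PPT) operations (Theorem 3.2). Both are expressed through an interpolation norm of a single copy. As a consequence, a random state on $\mathbb C^d\otimes\mathbb C^d\otimes\mathbb C^k$ with $k\le d^2$ and $d$ large has LOCC cost $\log k-O(1)$. In contrast, both lower bounds of [1] tend to zero when $k$ is fixed and $d\to\infty$ (Theorem A.1).

| Task and source | Operations | Optimal rate | Strong converse exponent |
|---|---|---|---|
| Merging, any source | one-way LOCC [6]; LOCC, SEP, PPT (Remark 4.5) | $H(A\vert B)$ | (2) |
| Exchange, $A$ classical | LOCC, SEP, PPT | $H(A\vert B)+H(B\vert A)$ | (3) |
| Exchange, any source | SEP, PPT | $C$ in (9) | (11) |

The closest work in method is that of George, Berta, and Tomamichel [9] on the communication cost of state redistribution with non-signalling assistance. We follow them in interpolating between two norms of a source operator, and in comparing real with complex interpolation at a polynomial loss. They also round to physical protocols by operator-space methods. Our second norm measures entanglement instead of signalling. The converse uses the partial-transpose estimate of Rains [10]. The separable protocol is modeled on constructions for the robustness of entanglement [11, 12], and the LOCC protocol rests on the noncommutative Khintchine inequality [13, 14].

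One further difficulty arises here. In [6, 9], the rate at which the exponent vanishes is an entropy already known to be achievable. No such coding theorem is available for general state exchange. We derive one from the boundary behavior of the interpolating functions, using the Julia–Wolff–Carathéodory theorem.

Section II fixes the notation and the tools, and Section III states the main theorems. Sections IV and V prove the converse and achievability. Section VI discusses what remains open. Random states are treated in Appendix A.

## II. Entropic quantities and preliminaries

### A. Notation and Rényi divergences

Systems are finite-dimensional, $\log$ is binary, and $\|\cdot\|_p$ is the Schatten norm. Complex powers of positive semidefinite operators are taken on the support. We write $\Phi_K$ for a maximally entangled state of Schmidt rank $K$, and $X^\Gamma$ for the transpose on Alice's systems.

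For $\alpha>1$ and $\gamma>0$, the $\alpha$-$z$ divergence [7] at $z=\alpha/2$ is
$$
D_{\alpha,\alpha/2}(\rho\|\gamma)=\frac{\alpha}{\alpha-1}\log\big\|\gamma^{\frac{1-\alpha}{\alpha}}\rho\big\|_\alpha . \tag{4}
$$
An operator on $AB$ is *classical on $A$* if it has the form $\sum_i|i\rangle\langle i|\otimes X_i$ in a fixed basis. For a state $\rho$ of this form, we restrict $A$ and $B$ to the supports of the marginals and set
$$
\Upsilon_\alpha(A:B)_\rho:=-2\inf_{\sigma_A,\omega_B}D_{\alpha,\alpha/2}\big(\rho\,\big\|\sqrt{\sigma_A\otimes\omega_B}\big). \tag{5}
$$
The infimum runs over faithful states, with $\sigma_A$ diagonal.

### B. Norms and interpolation

Let Alice hold $A,A'$ and let Bob hold $B,B'$. For $W:AB\to A'B'$, define
$$
\|W\|_{\mathrm e}:=\inf\Big\{\Big\|\sum_k a_k^\dagger a_k\Big\|_\infty^{1/2}\Big\|\sum_k b_k^\dagger b_k\Big\|_\infty^{1/2}\ :\ W=\sum_k a_k\otimes b_k\Big\}. \tag{6}
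$$
Balancing and concatenating decompositions gives the triangle inequality. Tensoring them gives $\|W\otimes W'\|_{\mathrm e}\le\|W\|_{\mathrm e}\|W'\|_{\mathrm e}$. Both $\|W\|_{\mathrm e}$ and $\|W\|_\infty$ lie between the maximum and the sum of the moduli of the entries of $W$ in product bases. Hence
$$
\|W\|_{\mathrm e}\le \tfrac Q2\|W\|_\infty,\qquad \|W\|_\infty\le \tfrac Q2\|W\|_{\mathrm e},\qquad Q:=2|A||B||A'||B'|. \tag{7}
$$
For $y:A'B'\to AB$, let $\|y\|_*:=\max\{|\operatorname{Tr}Wy|:\|W\|_{\mathrm e}\le1\}$ be the dual norm.

Given an ordered pair of norms, call a function on the strip $0\le\operatorname{Re}\zeta\le1$ *admissible* if it is bounded, continuous, and holomorphic in the interior, with first norm at most one on $\operatorname{Re}\zeta=0$ and second norm at most one on $\operatorname{Re}\zeta=1$. For $0<\theta<1$, the complex interpolation norm is
$$
\begin{aligned}
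\|y\|_{[\theta]}&:=\inf\{c>0:\ y=c\,Y(\theta),\ Y\text{ admissible for }(\|\cdot\|_1,\|\cdot\|_*)\}\\
&\phantom{:}=\sup\{|\operatorname{Tr}W(\theta)y|:\ W\text{ admissible for }(\|\cdot\|_\infty,\|\cdot\|_{\mathrm e})\}.
\end{aligned} \tag{8}
$$
The second line is Calderón's duality theorem [15, Section 4.5].

### C. Auxiliary results

**Proposition 2.1 (Noncommutative Khintchine inequality, dual form [13, 14]).** Let $w_1,\dots,w_N$ be matrices with $\sum_\nu w_\nu w_\nu^\dagger\le I$ and $\sum_\nu w_\nu^\dagger w_\nu\le I$. There are matrices $Z_\epsilon$, indexed by $\epsilon\in\{\pm1\}^N$, such that $\|Z_\epsilon\|_\infty\le\sqrt3$ and $\mathbb E[\epsilon_\nu Z_\epsilon]=w_\nu$ for uniform $\epsilon$.

The constant is due to Haagerup and Musat. Rectangular matrices are covered by padding with zeros.

**Proposition 2.2 (Julia–Wolff–Carathéodory [16]).** If $h$ maps the open right half-plane holomorphically into itself, there is a real $c\ge0$ such that $h(w)/w\to c$ as $w\to\infty$ in any sector $|\arg w|\le\vartheta<\pi/2$.

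## III. Quantum state exchange and the strong converse exponent

Let $\psi_{ABR}$ be pure, let $\rho=\psi_{AB}$, and let $V:AB\to A'B'$ be an isometry. The task is to turn $\psi$ into $\phi:=V\psi$. *State exchange* is the case where $A'\cong B$, $B'\cong A$, and $V$ is the swap. *State merging* is the case where $A'$ is trivial and $B'\cong AB$.

We consider the classes of channels $\mathrm{LOCC}\subset\mathrm{SEP}\subset\mathrm{PPT}$. A channel $\Lambda$ is in SEP if it has product Kraus operators. It is in PPT if $X\mapsto\Lambda(X^\Gamma)^\Gamma$ is also a channel. For one of these classes $\mathcal O$, let $F_n^{\mathcal O}(r)$ be the supremum of
$$
\langle\phi^{\otimes n}\Phi_L|\,(\Lambda\otimes\mathrm{id}_{R^n})(\psi^{\otimes n}\otimes\Phi_K)\,|\phi^{\otimes n}\Phi_L\rangle
$$
over $\Lambda\in\mathcal O$ and integers $K,L$ with $\log K-\log L\le nr$. As in [6], $K$ and $L$ may be arbitrarily large. Define
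$$
E^{\mathcal O}(r):=\lim_{n\to\infty}-\tfrac1n\log F_n^{\mathcal O}(r),\qquad C^{\mathcal O}:=\inf\{r:F_n^{\mathcal O}(r)\to1\}.
$$
The limit exists by Lemma 5.1. For state exchange, $C^{\mathrm{LOCC}}$ is the uncommon information $\Upsilon$.

The task is encoded in the operator $x:=\rho V^\dagger$, which satisfies $\langle\phi|W|\psi\rangle=\operatorname{Tr}Wx$ and $\|x\|_1=1$. We put
$$
C_\theta:=-\frac2\theta\log\|x\|_{[\theta]},\qquad C:=\sup_{0<\theta<1}C_\theta . \tag{9}
$$
By (7) and the three-lines theorem, $|C_\theta|\le2\log(Q/2)$.

**Theorem 3.1 (Classical-quantum sources).** Consider state exchange with $\rho$ classical on $A$. For every $r\in\mathbb R$ and $\mathcal O\in\{\mathrm{LOCC},\mathrm{SEP},\mathrm{PPT}\}$,
$$
\boxed{E^{\mathcal O}(r)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big[\Upsilon_\alpha(A:B)_\rho-r\big].} \tag{10}
$$
Moreover, $C^{\mathcal O}=H(A|B)+H(B|A)$, and $E^{\mathcal O}(r)>0$ if and only if $r<C^{\mathcal O}$.

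The orders $\alpha>2$ cannot be omitted. For two maximally mixed qubits, $\Upsilon_\alpha=2$, and for $r<2$ the supremum is approached as $\alpha\to\infty$.

**Theorem 3.2 (Arbitrary sources).** For every $\psi$, every isometry $V$, every $r\in\mathbb R$, and $\mathcal O\in\{\mathrm{SEP},\mathrm{PPT}\}$,
$$
\boxed{E^{\mathcal O}(r)=\sup_{0<\theta<1}\theta\,[C_\theta-r],\qquad C^{\mathcal O}=C=\lim_{\theta\downarrow0}C_\theta .} \tag{11}
$$
In particular, $E^{\mathcal O}(r)>0$ if and only if $r<C$. The two expressions are lower bounds on $E^{\mathrm{LOCC}}(r)$ and $C^{\mathrm{LOCC}}$, respectively.

## IV. Converse

The first lemma is an instance of the usual separation argument for Haagerup-type norms [17].

**Lemma 4.1 (The dual norm).** We have $\|y\|_*\le c$ if and only if there are local ancillas $\bar A,\bar B$, a product unit vector $u\in A\bar A\otimes B\bar B$, and a vector $v\in A'\bar A\otimes B'\bar B$ with Schmidt coefficients at most $c$, such that
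$$
\operatorname{Tr}Wy=\langle v|W|u\rangle\quad\text{for all }W. \tag{12}
$$
Consequently, $\|\cdot\|_{[\theta]}$ is multiplicative under tensor products.

*Proof.* Suppose that (12) holds with $u=u_A\otimes u_B$. Then $|\operatorname{Tr}Wy|\le c\sum_k\|a_ku_A\|\|b_ku_B\|$ for every decomposition of $W$, and the Cauchy–Schwarz inequality gives $\|y\|_*\le c$.

Conversely, suppose that $\|y\|_*\le c$. To each finite family $(a_k,b_k)$ associate the following affine function of two states:
$$
(\sigma,\omega)\mapsto\sum_k\Big(c\operatorname{Tr}\sigma a_k^\dagger a_k+c\operatorname{Tr}\omega b_k^\dagger b_k-2|\operatorname{Tr}(a_k\otimes b_k)y|\Big).
$$
Its maximum is nonnegative, by absorbing phases into the $a_k$ and using the arithmetic–geometric mean inequality. These functions form a convex cone. By the minimax theorem, they are all nonnegative at one pair $(\sigma,\omega)$.

Let $u_A$ and $u_B$ purify $\sigma$ and $\omega$. Optimizing the rescaling $(a,b)\mapsto(sa,b/s)$ gives
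$$
|\operatorname{Tr}(a\otimes b)y|\le c\,\|au_A\|\,\|bu_B\|. \tag{13}
$$
Thus $(au_A,bu_B)\mapsto\operatorname{Tr}(a\otimes b)y$ is a well-defined bilinear form of norm at most $c$. Extending it by zero defines $v$.

Tensoring the representations (12) shows that $\|\cdot\|_*$ is submultiplicative. Tensor products of admissible functions are therefore admissible in both lines of (8), and this gives the two inequalities for multiplicativity. ∎

**Theorem 4.2 (Finite-block converse).** For all $n\in\mathbb N$, $r\in\mathbb R$, and $0<\theta<1$,
$$
F_n^{\mathrm{PPT}}(r)\le2^{-n\theta(C_\theta-r)}.
$$

*Proof.* By multiplicativity we may take $n=1$. Let $\Lambda_m$ be Kraus operators of a protocol, set $W_m:=\langle\Phi_L|\Lambda_m|\Phi_K\rangle$, and define $\mathcal T(y):=(\operatorname{Tr}W_my)_m\in\ell_2$. The squared fidelity of the protocol is $\|\mathcal T(x)\|^2$.

Since $\sum_mW_m^\dagger W_m\le I$, we have $\|\mathcal T(y)\|\le\|y\|_1$ for $y$ of rank one, and hence for all $y$.

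Next take $u,v$ as in Lemma 4.1 with $c=\|y\|_*$, and use the same letters for the corresponding rank-one operators. Because $\Lambda$ is in PPT,
$$
\begin{aligned}
\|\mathcal T(y)\|^2&=\operatorname{Tr}\big[(v\otimes\Phi_L)\,(\Lambda\otimes\mathrm{id})(u\otimes\Phi_K)\big]\\
&\le\|(v\otimes\Phi_L)^\Gamma\|_\infty\,\|(u\otimes\Phi_K)^\Gamma\|_1\le\frac{K}{L}\|y\|_*^2 .
\end{aligned} \tag{14}
$$
Apply the three-lines theorem to $\mathcal T(Y(\zeta))$, with $Y$ as in (8). This gives $\|\mathcal T(x)\|^2\le2^{\theta r}\|x\|_{[\theta]}^2$. ∎

For state exchange, the dual norm is controlled by a partial transpose. If $y=\sum_j p_j\otimes q_j$ acts on $AB$, then $\operatorname{Tr}[(a\otimes b)yV^\dagger]=\sum_j\operatorname{Tr}[a\,p_j\,b\,q_j]$. The map $b\mapsto\sum_jp_jbq_j$ has norm $\|y^\Gamma\|_\infty$ on Hilbert–Schmidt space. Inserting faithful states $\sigma,\omega$ therefore gives a bound of the form (13), so that
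$$
\|yV^\dagger\|_*\le\big\|\big((\sigma_A\otimes\omega_B)^{-1/2}y\big)^\Gamma\big\|_\infty . \tag{15}
$$

**Lemma 4.3 (The tilted state).** Let $\rho$ be classical on $A$, let $\alpha>1$, and put $\theta=(\alpha-1)/\alpha$. The infimum in (5) is attained at some pair $\sigma,\omega$. Let $\gamma=\sqrt{\sigma\otimes\omega}$ and $\mu=2^{-\theta\Upsilon_\alpha/2}$. There are a state $\tau$ and a unitary $U$, both classical on $A$, such that
$$
\gamma^{-\theta}\rho=\mu\,\tau^{1-\theta}U,\qquad\tau_A=\sigma,\qquad\tau_B=\omega. \tag{16}
$$

*Proof.* By (4), $\mu=\inf\|\gamma^{-\theta}\rho\|_\alpha$. Both marginals of $\rho^2$ are faithful. Hence $\|\gamma^{-\theta}\rho\|_2^2=\operatorname{Tr}(\sigma\otimes\omega)^{-\theta}\rho^2$ diverges as $\sigma$ or $\omega$ becomes singular, and a minimizer exists. Blockwise polar decomposition gives the first identity in (16).

By unitary invariance and homogeneity, $S=\omega^{-\theta/2}$ minimizes
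$$
\|(\sigma^{-\theta/2}\otimes S)\rho\|_\alpha\,\|S^{-1}\|_{2/\theta}
$$
over all invertible $S$. Substitute $S=e^{sX}\omega^{-\theta/2}$ with $X$ Hermitian. The logarithmic derivative at $s=0$ is $\operatorname{Tr}X\tau_B-\operatorname{Tr}X\omega$, so $\tau_B=\omega$. The same variation on $A$, with $X$ diagonal, gives $\tau_A=\sigma$. ∎

**Proposition 4.4 (Classical-quantum converse).** For state exchange in the setting of Lemma 4.3, $C_\theta\ge\Upsilon_\alpha$.

*Proof.* Set $Y(\zeta):=\gamma^{\zeta}\tau^{1-\zeta}UV^\dagger$, so that $x=\mu Y(\theta)$. For real $t$ we have $\|Y(it)\|_1=1$, and (15) gives
$$
\|Y(1+it)\|_*\le\|(\gamma^{it}\tau^{-it}U)^\Gamma\|_\infty\le1 .
$$
The last step holds because $\Gamma$ fixes every operator that is classical on $A$. Thus $Y$ is admissible and $\|x\|_{[\theta]}\le\mu$. ∎

**Remark 4.5 (State merging).** For merging, $x=\rho$ and the $a_k$ in (6) are bras. Their Gram matrix has norm $\|\sum_ka_k^\dagger a_k\|_\infty$, so $\|W\omega_B^{1/2}\|_2\le\|W\|_{\mathrm e}$. Hence $\|y\|_*\le\|\omega_B^{-1/2}y\|_2$ for every faithful state $\omega_B$.

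Let $1/\alpha=1-\theta/2$, and write $\omega^{-\theta/2}\rho=\mu\tau^{1/\alpha}U$ with $\tau$ a state and $U$ unitary. The function $\omega^{\zeta/2}\tau^{1-\zeta/2}U$ is admissible, and optimizing $\omega$ gives $C_\theta\ge H^\uparrow_{\alpha,\alpha/2}(A|B)$. By Theorem 4.2, PPT operations cannot improve on the one-way exponent (2).

## V. Achievability

We first reduce the exponent to finding one good protocol for each $\theta$ and $n$, at a rate that we need not control. We then construct separable protocols for all sources, and LOCC protocols for classical-quantum sources.

### A. Reduction to a single scale

**Lemma 5.1 (Legendre representation).** For each class $\mathcal O$, the limit $E^{\mathcal O}(r)$ exists and is continuous in $r$. With $g^{\mathcal O}(\theta):=\inf_s[E^{\mathcal O}(s)+\theta s]$,
$$
E^{\mathcal O}(r)=\sup_{0<\theta<1}\big[g^{\mathcal O}(\theta)-\theta r\big].
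$$
If there are rates $s_n$ with $F^{\mathcal O}_n(s_n)\ge2^{n\theta s_n}\mu^{2n}/\mathrm{poly}(n)$, then $g^{\mathcal O}(\theta)\le-2\log\mu$.

*Proof.* Preparing a maximally mixed output shows that $F_n(r)>0$. Running protocols in parallel gives
$$
F_{n+m}\Big(\frac{nr+ms}{n+m}\Big)\ge F_n(r)F_m(s).
$$
By Fekete's lemma, $E(r)=\inf_n-\frac1n\log F_n(r)$, which also proves the last assertion. The same inequality shows that the nonincreasing function $E$ is convex.

Embedding the output registers in spaces $M$ times larger lowers the cost by $\log M$ and divides the squared fidelity by $M$. Hence all slopes of $E$ lie in $[-1,0]$, and $E(r)=\max_{0\le\theta\le1}[g(\theta)-\theta r]$. The function $g$ is concave, and it is finite on $(0,1)$ by Theorem 4.2. The endpoints can therefore be omitted from the supremum. ∎

The next lemma is a form of the comparison between real and complex interpolation used in [9, Lemma 7.5].

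**Lemma 5.2 (Selection of a scale).** Let $\|\cdot\|_{(0)}$ and $\|\cdot\|_{(1)}$ be norms on a finite-dimensional space that agree within a factor $2^m$, where $m\in\mathbb N$. Let $W$ be admissible for them, let $\ell$ be a linear functional, and let $0<\theta<1$. There are an integer $j$ and an element $W'$ with
$$
\|W'\|_{(0)}\le1,\qquad\|W'\|_{(1)}\le2^j,\qquad|\ell(W')|\ge\frac{2^{\theta j}}{6m}\,|\ell(W(\theta))| .
$$

*Proof.* Let $\kappa_j$ be the maximum of $|\ell(W')|$ under the two constraints, and put $\kappa:=\max_{|j|\le m}2^{-\theta j}\kappa_j$. Denoting the dual norms by primes, we have
$$
\kappa_j=\min_{\ell_j}\big\{\|\ell_j\|'_{(0)}+2^j\|\ell-\ell_j\|'_{(1)}\big\}.
$$
Choose minimizers $\ell_j$. One constraint is redundant at $j=\pm m$, so we may take $\ell_{-m}=0$ and $\ell_m=\ell$.

The two dual norms of $\ell_j-\ell_{j-1}$ are at most $3\kappa2^{\theta j}$ and $3\kappa2^{(\theta-1)j}$. The three-lines theorem gives $|(\ell_j-\ell_{j-1})(W(\theta))|\le3\kappa$. Summing the $2m$ differences yields $|\ell(W(\theta))|\le6m\kappa$. ∎

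### B. Separable protocols

**Lemma 5.3 (One-shot achievability).** If $\|W\|_\infty\le1$ and $\|W\|_{\mathrm e}^2<\lambda2^r$, then
$$
F_1^{\mathrm{SEP}}(r)\ge\frac{|\operatorname{Tr}Wx|^2}{1+2\lambda}.
$$

*Proof.* Put $N:=(I-W^\dagger W)^{1/2}$. Choose $K,L$ with $\|W\|_{\mathrm e}^2<\lambda K/L\le\lambda2^r$, and with $K$ so large that $\|N\|_{\mathrm e}^2<\lambda K$. Write $W=\sum_ka_k\otimes b_k$ with
$$
P:=\sum_ka_k^\dagger a_k\le I,\qquad P':=\frac LK\sum_kb_k^\dagger b_k\le\lambda I .
$$
Let $\xi_{klj}$ be independent standard complex Gaussians, where $l\le L$ and $j\le K$. Define
$$
\mathsf a:=\frac1{\sqrt L}\sum_{k,l,j}\xi_{klj}\,a_k\otimes|l\rangle\langle j|,\qquad
\mathsf b:=\frac1{\sqrt K}\sum_{k,l,j}\overline{\xi_{klj}}\,b_k\otimes|l\rangle\langle j| .
$$
Wick's formula gives
$$
\mathbb E[\mathsf a\otimes\mathsf b]=W\otimes|\Phi_L\rangle\langle\Phi_K|,\qquad
\mathbb E[\mathsf a^\dagger\mathsf a\otimes\mathsf b^\dagger\mathsf b]=P\otimes P'\otimes I+W^\dagger W\otimes\Phi_K . \tag{17}
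$$
Consider the separable map with the random Kraus operator $(1+2\lambda)^{-1/2}\,\mathsf a\otimes\mathsf b$. To complete it to a separable channel, it suffices to show that the operator
$$
\begin{aligned}
&(1+2\lambda)I-\mathbb E[\mathsf a^\dagger\mathsf a\otimes\mathsf b^\dagger\mathsf b]\\
&\qquad=(\lambda I-P\otimes P')\otimes I+I\otimes(I-\Phi_K)+(\lambda I+N^2\otimes\Phi_K)
\end{aligned}
$$
is a sum of positive product operators. The first term is positive and diagonal in a product basis. The second is separable by [18]. For the third, apply the second identity in (17) to $N$ with $L=1$, and add a term of the first kind.

Finitely many Kraus operators suffice by Carathéodory's theorem. The fidelity bound follows from Jensen's inequality and the first identity in (17). ∎

**Proposition 5.4 (Separable exponent).** For $0<\theta<1$, we have $g^{\mathrm{SEP}}(\theta)\le\theta C_\theta$.

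*Proof.* Let $W$ be admissible for $(\|\cdot\|_\infty,\|\cdot\|_{\mathrm e})$, and put $\mu=|\operatorname{Tr}W(\theta)x|$. Apply Lemma 5.2 to $W^{\otimes n}$ and $\ell=\operatorname{Tr}[\,\cdot\,x^{\otimes n}]$. By (7) we may take $m=O(n)$. Lemma 5.3 with $\lambda=1$ then gives
$$
F_n^{\mathrm{SEP}}\Big(\frac{2j+1}n\Big)\ge\frac{2^{2\theta j}\mu^{2n}}{3(6m)^2}.
$$
Use Lemma 5.1 and take the supremum over $W$ in (8). ∎

### C. Vanishing error above the threshold

A zero exponent does not by itself imply that the fidelity tends to one. That requires a separate argument.

**Proposition 5.5 (Direct coding theorem).** If $r>C$, then $F_n^{\mathrm{SEP}}(r)\to1$.

*Proof.* *Step 1: a limiting function.* By (8), for each $\theta$ there is an admissible $W_\theta$ such that $\operatorname{Tr}W_\theta(\theta)x$ is real and at least $(1-\theta^2)2^{-\theta C/2}$. By (7) and the three-lines theorem,
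$$
\|W_\theta(\zeta)\|_\infty\le(Q/2)^{\operatorname{Re}\zeta},\qquad\|W_\theta(\zeta)\|_{\mathrm e}\le(Q/2)^{1-\operatorname{Re}\zeta}. \tag{18}
$$
By Montel's theorem, along some sequence $\theta\downarrow0$ the functions $W_\theta$ converge locally uniformly on the open strip. The limit $W$ is holomorphic and satisfies (18).

*Step 2: its derivative at the origin.* Put
$$
f_\theta(\zeta):=Q^{-\zeta}\operatorname{Tr}W_\theta(\zeta)x,\qquad h_\theta:=\frac{1-f_\theta}{1+f_\theta},\qquad\beta:=\ln Q+\tfrac12C\ln2>0,
$$
and define $f$ and $h$ from $W$ in the same way. By (18), $|f_\theta|$ and $|f|$ are at most $2^{-\operatorname{Re}\zeta}$. Thus $h_\theta$ and $h$ map the open strip into the right half-plane. Moreover, $0<h_\theta(\theta)\le\beta\theta/2+O(\theta^2)$.

The function $\tan(\pi\zeta/2)$ maps the strip conformally onto the right half-plane. The Schwarz–Pick lemma therefore gives
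$$
|h_\theta(s)|\le h_\theta(\theta)\,\frac{\tan(\pi s/2)}{\tan(\pi\theta/2)},\qquad\theta<s<1 .
$$
In the limit, $|h(s)|\le(\beta/\pi)\tan(\pi s/2)$ for all $0<s<1$.

Apply Proposition 2.2 to $1/h$ as a function of $\cot(\pi\zeta/2)$. The last bound shows that its constant satisfies $c\ge\pi/\beta$. Hence, as $\zeta\to0$ nontangentially,
$$
\operatorname{Tr}W(\zeta)x=1-\kappa\zeta+o(|\zeta|),\qquad\kappa:=\frac\pi c-\ln Q . \tag{19}
$$
Here $\kappa$ is real, $\kappa\le\frac12C\ln2$, and $|\kappa|\le\ln Q$.

*Step 3: averaging.* Fix $0<\delta<1$. The Fejér kernel $p(t):=(1-\cos\delta t)/(\pi\delta t^2)$ is an entire function and a probability density on $\mathbb R$. Define
$$
W^{(n)}:=\int_{\mathbb R}p(t)\,e^{\kappa(\delta+it)}\,W\Big(\frac{\delta+it}n\Big)^{\otimes n}dt .
$$
By (18), $\|W^{(n)}\|_\infty\le Q^{2\delta}$. By (19) and dominated convergence, $\operatorname{Tr}W^{(n)}x^{\otimes n}\to1$.

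To bound the other norm, shift the contour to $t-i\eta$, where $\eta=n(1-\delta)-\delta$ and $n$ is large. The argument of $W$ then has real part $1-\delta$, and $\int|p(t-i\eta)|\,dt\le2e^{\delta\eta}/(\delta\eta)$. For large $n$, (18) and submultiplicativity give
$$
\|W^{(n)}\|_{\mathrm e}\le e^{\delta n}e^{\kappa(1-\delta)n}Q^{\delta n}\le2^{nC/2}(eQ^2)^{\delta n}.
$$
If $\delta$ is small enough, Lemma 5.3 applies to $Q^{-2\delta}W^{(n)}$ at cost $nr$ with $\lambda\to0$. Thus $\liminf_nF_n^{\mathrm{SEP}}(r)\ge Q^{-4\delta}$. Now let $\delta\downarrow0$. ∎

### D. LOCC protocols

A *transfer operator* is a linear map $T:M\otimes Y\to Y'$, where one party (the sender) holds $M$ and the other holds $Y$ and $Y'$. Put
$$
\|T\|_{\mathrm t}:=\|\operatorname{Tr}_MT^\dagger T\|_\infty^{1/2}.
$$
This norm is multiplicative and agrees with $\|T\|_\infty$ within a factor $|M|^{1/2}$.

**Lemma 5.6 (Rounding a transfer operator).** Suppose that $\|T\|_\infty\le1$ and $\|T\|_{\mathrm t}^2\le K/L$. There is a one-way LOCC channel whose Kraus operators include a family $\sqrt{p_\epsilon}\,\Lambda_\epsilon$, where $p$ is a probability distribution and
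$$
\sum_\epsilon p_\epsilon\Lambda_\epsilon=\tfrac1{\sqrt3}\,T\otimes|\Phi_L\rangle\langle\Phi_K| .
$$

*Proof.* Write $T=\sum_k\langle k|\otimes T_k$, and let $\epsilon=(\epsilon_{klj})$ be uniformly random signs with distribution $p$. The operators
$$
S_\epsilon:=L^{-1/2}\sum_{k,l,j}\epsilon_{klj}\langle k|\otimes|l\rangle\langle j|
$$
satisfy $\mathbb E\,S_\epsilon^\dagger S_\epsilon=I$. The sender measures with the Kraus operators $\sqrt{p_\epsilon}\,S_\epsilon$ and announces $\epsilon$.

The matrices $w_{klj}:=K^{-1/2}T_k\otimes|l\rangle\langle j|$ satisfy
$$
\sum ww^\dagger=TT^\dagger\otimes I\le I,\qquad\sum w^\dagger w=\frac LK(\operatorname{Tr}_MT^\dagger T)\otimes I\le I .
$$
Let $Z_\epsilon$ be given by Proposition 2.1. The receiver applies a channel that has $Z_\epsilon/\sqrt3$ among its Kraus operators. Finally, $\mathbb E[S_\epsilon\otimes Z_\epsilon]=T\otimes|\Phi_L\rangle\langle\Phi_K|$. ∎

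**Proposition 5.7 (LOCC exponent).** For state exchange in the setting of Lemma 4.3, $g^{\mathrm{LOCC}}(\theta)\le\theta\Upsilon_\alpha$.

*Proof.* Write $\hat B$ for Alice's output and $\hat A$ for Bob's. Consider the following sequence of linear maps, in which copies of $A$ and of $B$ are identified.

1. Alice applies the isometry $|i\rangle_A\mapsto|i\rangle_A|i\rangle_M$.
2. The operator $T_1(\zeta):=\tau^{\zeta/2}\tau_B^{-\zeta/2}:MB\to\hat AB$ transfers $M$ to Bob.
3. The operator $T_2(\zeta):=\tau^{\zeta/2}\tau_A^{-\zeta/2}:AB\to A\hat B$ transfers $B$ to Alice.
4. Alice applies $U^\dagger$ to $A\hat B$.
5. The transfer operator $T_3:=\sum_i\langle i|_A\otimes|i\rangle\langle i|_{\hat A}$ removes Alice's copy of $i$.

The functions $T_1$ and $T_2$ are admissible for $(\|\cdot\|_\infty,\|\cdot\|_{\mathrm t})$. Indeed, they are partial isometries on $\operatorname{Re}\zeta=0$. On $\operatorname{Re}\zeta=1$,
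$$
\operatorname{Tr}_MT_1^\dagger T_1=\tau_B^{-\bar\zeta/2}\,\tau_B\,\tau_B^{-\zeta/2}=I,
$$
and likewise $\operatorname{Tr}_BT_2^\dagger T_2=I$. Both norms of $T_3$ equal one.

Since $\tau$ and $U$ are classical on $A$, the composition of the five maps at $\zeta=\theta$ is
$$
W=VU^\dagger\tau^{\theta}(\tau_A\otimes\tau_B)^{-\theta/2}.
$$
By (16), $\operatorname{Tr}Wx=\mu$.

On $n$ copies, the amplitude $\operatorname{Tr}W^{\otimes n}x^{\otimes n}$ is linear in each of $T_1(\theta)^{\otimes n}$ and $T_2(\theta)^{\otimes n}$. Apply Lemma 5.2 to the first factor and then to the second, with $m=O(n)$. This replaces them by contractions $T_1'$ and $T_2'$ with $\|T_1'\|_{\mathrm t}\le2^{j_1}$ and $\|T_2'\|_{\mathrm t}\le2^{j_2}$. The modulus of the amplitude is then at least $2^{\theta(j_1+j_2)}\mu^n/(6m)^2$.

Implement $T_1'$, $T_2'$, and $T_3^{\otimes n}$ by Lemma 5.6, using separate entanglement registers with $K/L=4^{j_1}$, $4^{j_2}$, and $1$. The three sign vectors are independent, so the mean of the product of the operators $\Lambda_\epsilon$ is the product of their means. Jensen's inequality gives
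$$
F_n^{\mathrm{LOCC}}\Big(\frac{2(j_1+j_2)}n\Big)\ge\frac{2^{2\theta(j_1+j_2)}\mu^{2n}}{27\,(6m)^4}.
$$
Lemma 5.1 now yields $g^{\mathrm{LOCC}}(\theta)\le-2\log\mu=\theta\Upsilon_\alpha$. ∎

### E. Proofs of the main theorems

*Proof of Theorem 3.2.* Theorem 4.2 and Proposition 5.4 give
$$
\theta C_\theta\le g^{\mathrm{PPT}}(\theta)\le g^{\mathrm{SEP}}(\theta)\le\theta C_\theta ,
$$
and Lemma 5.1 yields the exponent. The function $\theta C_\theta$ is therefore concave. It tends to zero as $\theta\downarrow0$, so $C_\theta$ increases to $C$ in this limit. For $r<C$ the fidelity decays exponentially, and for $r>C$ it tends to one by Proposition 5.5. Hence $C^{\mathcal O}=C$. ∎

*Proof of Theorem 3.1.* Let $\theta=(\alpha-1)/\alpha$. Theorem 4.2 and Propositions 4.4 and 5.7 give
$$
\theta\Upsilon_\alpha\le\theta C_\theta\le g^{\mathrm{PPT}}(\theta)\le g^{\mathrm{SEP}}(\theta)\le g^{\mathrm{LOCC}}(\theta)\le\theta\Upsilon_\alpha .
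$$
With Lemma 5.1, this proves (10).

Now take $\gamma=\sqrt{\rho_A\otimes\rho_B}$ in (5). The function $\theta\mapsto\log\|\gamma^{-\theta}\rho\|_{1/(1-\theta)}$ vanishes at $\theta=0$, and its derivative there is
$$
\operatorname{Tr}\rho(\log\rho-\log\gamma)=-\tfrac12\big[H(A|B)+H(B|A)\big].
$$
Hence $\liminf_{\alpha\downarrow1}\Upsilon_\alpha\ge H(A|B)+H(B|A)$, and the exponent is positive below this rate.

Every larger rate is achievable by the protocol of [1]. Alice copies her classical register and merges the copy at rate $H(A|B)$. Bob merges $B$ at rate $H(B|A)$. Alice then measures her remaining copy in the Fourier basis, and Bob corrects a phase. At the threshold itself, the exponent vanishes by continuity. ∎

## VI. Conclusion and discussion

The path $z=\alpha/2$ appears in merging and in exchange for the same reason. The fidelity amplitude is linear in $\rho$, and the dual norm weights only the input side of that operator. For merging, the interpolation runs from the trace norm to a weighted Hilbert–Schmidt norm, which gives $1\le\alpha\le2$. For exchange, it runs to the weighted operator norm of a partial transpose. When one share is classical, the transpose has no effect, and all orders $\alpha>1$ occur.

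For general sources, we have not shown that LOCC attains (11). By the proof of Proposition 5.7, it attains the exponent whenever, for each $\theta$, the supremum in (8) is approached by finite products of local isometries and admissible transfer functions. Whether this is always possible is open. We also know no closed form for $C$ in general. Appendix A shows that it is not the entropic quantity $\Delta$.

## Appendix A: Uncommon information of random states

Throughout this appendix the task is state exchange. The three-lines theorem gives $\|x\|_{[\theta]}\le\|x\|_*^\theta$. Together with (15) and Theorem 3.2, this yields the explicit bound
$$
\Upsilon\ \ge\ C\ \ge\ -2\log\big\|\big((\sigma_A\otimes\omega_B)^{-1/2}\rho\big)^\Gamma\big\|_\infty \tag{20}
$$
for every source and all faithful states $\sigma,\omega$.

The two lower bounds stated in [1] are $\Delta(\psi)$ and $D^\to(R\rangle A)+D^\to(R\rangle B)$, where $D^\to$ is the entanglement distillable with one-way communication from $R$.

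**Theorem A.1 (Random states).** Let $\psi$ be Haar random, with $|A|=|B|=d$ and $|R|=k\le d^2$.

1. There is a universal constant $c_0$ such that, with probability tending to one as $d\to\infty$, uniformly in $k$,
$$
\log k-c_0\le C\le\Upsilon\le H(AB)\le\log k .
$$
2. For fixed $k$, both $\Delta(\psi)$ and $D^\to(R\rangle A)+D^\to(R\rangle B)$ tend to zero in probability as $d\to\infty$.

We make no comparison with the bound of [5], which is a supremum over asymptotically reversible decompositions of the source.

Write $\psi=Z^{-1/2}\sum_{s=1}^k|G_s\rangle_{AB}|s\rangle_R$. Here the $G_s$ are independent $d\times d$ complex Gaussian matrices with entries of variance $1/d$, and $Z=\sum_s\|G_s\|_2^2$. By Chebyshev's inequality, $Z\ge kd/2$ with probability tending to one. We use three known facts.

- The operator norm of a $d\times kd$ matrix with such entries has $L^{2d}$ norm $O(\sqrt k)$. Also, $\|G_1\|_\infty\le3$ with probability tending to one [19].
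- For $d\times d$ matrices $a_s$ and $p\in\mathbb N$, with $\nu^2:=\max\{\|\sum_sa_sa_s^\dagger\|_\infty,\|\sum_sa_s^\dagger a_s\|_\infty\}$, one has [20, 21]
$$
\mathbb E\Big\|\sum_sG_s\otimes a_s\Big\|_{2p}^{2p}\le d\,\nu^{2p}\,\mathbb E\|G_1\|_{2p}^{2p}. \tag{21}
$$
- The normalized trace of any fixed word in the $G_s$ and their adjoints converges in probability to a constant [22].

*Proof of part 1.* Partial transposes of random states of growing rank were estimated in [23, 24]. The following argument also covers fixed $k$.

Put $S(G,G'):=\sum_sG_s\otimes G_s'^\dagger$. The operator $Z\rho^\Gamma$ has the same norm as $S(G,G)$. The mean of $S(G,G)$ is $k/d$ times the swap, so its norm is at most $\sqrt k$.

Let $G'$ be an independent copy of $G$. By rotation invariance, $S(G,G)-S(G',G')$ has the same law as $S(G,G')+S(G',G)$. Measure operator norms in $L^{2d}$. By Jensen's inequality, the size of $S(G,G)-\mathbb E\,S(G,G)$ is at most twice that of $S(G,G')$. The latter is $O(\sqrt k)$, by (21) with $p=d$ applied conditionally on $G'$, together with the first fact.

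Markov's inequality gives $\|S(G,G)\|_\infty=O(\sqrt k)$ with probability at least $1-4^{-d}$. Hence $d\|\rho^\Gamma\|_\infty=O(k^{-1/2})$ with probability tending to one. Apply (20) with maximally mixed $\sigma$ and $\omega$, and use (1) for the upper bound. ∎

*Proof of part 2.* An isometry $R\to R_1R_2$ is given by Hilbert–Schmidt orthonormal matrices $M_1,\dots,M_k$ of arbitrary size. Put
$$
X:=\sum_sG_s\otimes M_s,\qquad X':=\sum_sG_s^{\mathsf T}\otimes M_s,\qquad Y:=XX^\dagger,\qquad Y':=X'X'^\dagger .
$$
The marginals on $AR_1$ and $BR_1$ are $Y/Z$ and $Y'/Z$. Let $\operatorname{tr}:=d^{-1}\operatorname{Tr}$ and $\varphi(y):=y/(1+y)$. From $y\ln y=\int_0^\infty[y/(1+t)-\varphi(y/t)]\,dt$ we obtain
$$
H(BR_1)-H(AR_1)=\frac{d}{Z\ln2}\int_0^\infty\big[\operatorname{tr}\varphi(Y'/t)-\operatorname{tr}\varphi(Y/t)\big]dt . \tag{22}
$$
We bound the integral uniformly in the $M_s$, on the event that all $\|G_s\|_\infty\le3$.

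*Truncation.* Fix $T>0$. Let $\Omega:=\sum_sM_sM_s^\dagger$, so that $\operatorname{Tr}\Omega=k$, and let $P_t$ be the spectral projection of $\Omega$ for $[0,Tt]$. Then
$$
\int_0^\infty\operatorname{rank}(I-P_t)\,dt=\frac kT,\qquad\int_0^\infty\frac{\operatorname{Tr}P_t\Omega^2}{t^2}\,dt=kT . \tag{23}
$$
Replace $Y$ and $Y'$ by $Y_t:=P_tYP_t$ and $Y_t':=P_tY'P_t$. By eigenvalue interlacing, each trace in (22) changes by at most $\operatorname{rank}(I-P_t)$. The integral therefore changes by at most $2k/T$.

*Polynomial approximation.* The spectra of $Y_t/t$ and $Y_t'/t$ lie in $[0,9k^2T]$. Given $\varepsilon>0$, choose a polynomial $q$ with $|\varphi(y)-y-y^2q(y)|\le\varepsilon y^2$ on this interval. By the triangle inequality for $\|\cdot\|_4$, both $\operatorname{tr}Y_t^2$ and $\operatorname{tr}Y_t'^2$ are at most $(3k)^4\operatorname{Tr}P_t\Omega^2$. By (23), replacing $\varphi(y)$ with $y+y^2q(y)$ changes the integral by at most $2\varepsilon(3k)^4kT$.

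*Moments.* The linear terms cancel exactly, because $\operatorname{Tr}G_s^{\mathsf T}\overline{G_{s'}}=\operatorname{Tr}G_sG_{s'}^\dagger$. For $j\ge2$, expanding the powers and using Hölder's inequality gives
$$
\big|\operatorname{tr}(Y_t/t)^j-\operatorname{tr}(Y_t'/t)^j\big|\le\eta_j\,k^{2j}\,T^{j-2}\,\frac{\operatorname{Tr}P_t\Omega^2}{t^2}.
$$
Here $\eta_j$ is the largest difference between the normalized traces of a word of length $2j$ evaluated at $(G_s)$ and at $(G_s^{\mathsf T})$. These two families have the same law, so $\eta_j\to0$ in probability by the third fact.

Altogether, the integral in (22) has modulus at most $2k/T+2\varepsilon(3k)^4kT+o(1)$, uniformly in the isometry. Choosing $T$ large and then $\varepsilon$ small proves that $\Delta(\psi)\to0$.

It remains to treat the second bound. By [25], $D^\to(R\rangle B)$ is the regularized maximum of $H(B^nJ)-H(A^nJ)$, where $J$ is the outcome of an instrument on $R^n$ with one Kraus operator per outcome. This difference equals
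$$
\sum_{i=1}^n\big[H(B_iJ_i)-H(A_iJ_i)\big],\qquad J_i:=JB_{<i}A_{>i}.
$$
Each $J_i$ is the output of a channel on $R_i$, so $D^\to(R\rangle B)\le\Delta(\psi)$. Interchanging $R_1$ and $R_2$ shows that $\Delta$ is symmetric in $A$ and $B$. Hence also $D^\to(R\rangle A)\le\Delta(\psi)$. ∎
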